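# The Tight Rate of Local SGD with Client-Specific Communication Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous federated learning, each client may contact the server at its own period. Existing rules for choosing the periods minimize upper bounds that are not known to be tight. We determine the worst-case error of this scheme, up to absolute constants, for smooth convex losses whose gradients differ from the global gradient by at most $\chi$. The answer covers every vector of periods, for balanced client weights, $\chi\le LB$, and accuracies below $\chi B$. Here $L$ is the smoothness constant and $B$ is the initial distance to a solution. Each client contributes a separate term, which is quadratic in its period, then linear, then constant. Hence the cheapest allocation of communication combines a cube-root rule, a square-root rule and exclusion. For equal periods, no restriction on $\chi$ or the accuracy is needed. In particular, the heterogeneity term of ordinary Local SGD after $R$ rounds is $\Theta(\min\{\chi B/\sqrt R,\ (L\chi^2B^4)^{1/3}/R^{2/3}\})$. This improves the standard bound throughout the regime in which local steps beat minibatching. The matching lower bound holds for all non-increasing learning rates, all staleness discounts and all averaging rules.

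**Keywords:** Federated learning; Asynchronous optimization; Local SGD; Lower bounds

## 1. Introduction

Federated clients differ widely in how often they can afford to communicate. Ma et al. (2022) address this with AsyPFL, whose global model is trained in three repeated steps: (i) client $k$ downloads the global model; (ii) it takes $\tau_k$ stochastic gradient steps, where the period $\tau_k$ is its own; (iii) the server adds the resulting increment, weighted by the client's data share $p_k$, without waiting for anyone else. Personalized models are fitted around the global model and do not feed back into it.

The central design question is how to choose the periods. For strongly convex losses, Ma et al. (2022) give an error bound whose heterogeneity term grows like $\chi^2\sum_kp_k\tau_k^2$. They conclude that $\tau_k$ should scale as the cube root of the client's relative communication cost divided by $p_k$. They also suggest shortening the periods during training.

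Advice of this kind is reliable only if the underlying bound is tight. No matching lower bound is available. To our knowledge, matching bounds under this heterogeneity assumption are missing even for equal periods, where the scheme is ordinary Local SGD. We settle the question for general convex losses.

Our contributions are the following. First, we prove an upper bound that allows a learning rate of order $1/L$, however long or unequal the periods are. The cost of a period stops growing quadratically once the client's local run is long enough to feel the curvature of the loss.

Second, we prove a matching lower bound. The hard instance is a narrow cone. Local drift presses each client against a wall, and the wall pushes it away from the solution. This happens wherever the client starts, so the argument is insensitive to how uploads interleave.

Finally, we find the cheapest allocation of uploads. The cube-root rule is correct only for clients that upload at least as often as plain distributed gradient descent would require. Applying it to all $M$ clients can cost a factor of order $M^{1/3}$.

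## 2. Related Work

**Local SGD** The modern analysis of Local SGD begins with Stich (2019). When heterogeneity is bounded only at the optimum, upper bounds are due to Khaled et al. (2020) and Koloskova et al. (2020). Lower bounds were sharpened by Woodworth et al. (2020b), Glasgow et al. (2022) and Patel et al. (2024). In that setting, local steps cannot beat minibatching. Under the uniform bound used here they can, as Woodworth et al. (2020b) showed. Patel et al. (2026) give upper and lower bounds under second-order heterogeneity that agree in most regimes.

These lower bounds concern equal periods and the final iterate, and in that case they overlap with ours. Our construction borrows one-sided curvature from Woodworth et al. (2020a) and Glasgow et al. (2022). Like that of Patel et al. (2026), it uses linear shifts between clients.

**Asynchronous Optimization** Guarantees for adding stale increments usually depend on the largest delay (Stich (2019); Nguyen et al. (2022); Fraboni et al. (2022); Mahran et al. (2026)). Zhang and Jaillet (2025) obtain rates that depend on an average period, using a primal-dual method outside the family studied here.

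Our upper bound uses three known tools: a virtual iterate (Stich (2019)), an earlier iterate as comparator (Shamir and Zhang (2013)), and the self-contractedness of gradient trajectories (Daniilidis et al. (2010)). Its linear branch resembles the approximation error of the proximal average (Yu (2013)).

## 3. Multi-Period Local SGD (MP-SGD)

### 3.1. MP-SGD: Preliminaries and Problem Formulation

**Notations** There are $M$ clients with weights $p_k>0$ that sum to one, and $\|p\|^2=\sum_kp_k^2$. The goal is to minimize $F=\sum_kp_kF_k$, whose minimum is $F^*$. Each client takes $T$ local steps. Its period is an integer $\tau_k\in[2,T]$, and $R_k=T/\tau_k$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $C$ denotes such a constant.

**Assumption 1** *(Smoothness and convexity) Each $F_k$ is convex and $L$-smooth, and $F$ has a minimizer $\omega^*$ with $\|\omega^0-\omega^*\|\le B$.*

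**Assumption 2** *(Bounded variance) Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.*

**Assumption 3** *(Bounded gradient discrepancy) $\|\nabla F_k(\omega)-\nabla F(\omega)\|\le\chi$ for all $k$ and $\omega$.*

### 3.2. MP-SGD: Algorithm

A *job* $I=[s_I,e_I)$ of client $k$ is the interval between two consecutive multiples of $\tau_k$.

**Algorithm 1** MP-SGD.

- **Client $k$, in job $I$:** set $w_{I,0}=\omega^{s_I}$. Take $\tau_k$ stochastic gradient steps on $F_k$, with learning rate $\eta_{k,t}$ at time $t$, to obtain $w_{I,1},\dots,w_{I,\tau_k}$. Upload $\Delta_I=w_{I,\tau_k}-w_{I,0}$ at time $e_I$.
- **Server:** maintain $\omega^t=\omega^0+\sum_{I:\,e_I\le t}a_I\Delta_I$.
- **Output:** a convex combination of the server and local models held up to time $T$.

A *tuning* consists of non-increasing learning rates $\eta_{k,t}\in(0,2/L]$, server weights $a_I\in[0,p_k]$, and the output coefficients. It is fixed in advance and may depend on all problem parameters. The choice $a_I=p_k$ is the aggregation rule of AsyPFL, and smaller values model staleness discounts. Let $\mathrm{Err}$ be the infimum over tunings of the worst-case expected suboptimality, over all instances of any dimension that satisfy Assumptions 1–3.

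Our upper bound uses the following *standard tuning*. Retain a set $\mathcal K$ of clients, with excluded weight $P=\sum_{k\notin\mathcal K}p_k\le1/2$. Use a constant learning rate $\eta$. Set $a_I=\gamma p_k$ on $\mathcal K$, where $0<\gamma\le1$, and $a_I=0$ elsewhere. Writing $w_k^t=w_{I,t-s_I}$ for $t\in I$, output

$$\bar w=\frac1{T(1-P)}\sum_{t<T}\sum_{k\in\mathcal K}p_kw_k^t .$$

Computing $\bar w$ takes one final upload of a running sum from each retained client.

### 3.3. MP-SGD: Theoretical Analysis

We first bound the error from above and below, and then derive the tight rate and the optimal periods. Put $\ell_k=\min\{1,\eta L\tau_k\}$.

**Theorem 1** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let Assumptions 1–3 hold and let $\frac1{LT}\le\eta\le\frac1{4L}$. Suppose that either (i) $\gamma\sum_{k\in\mathcal K}p_k\ell_k\le c_0$, or (ii) the periods are equal, $P=0$ and $\gamma=1$. Then the standard tuning satisfies*

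$$\mathbb EF(\bar w)-F^*\lesssim\frac{B^2}{\gamma\eta T}+\gamma\eta\sigma^2\|p\|^2+\eta\sum_{k\in\mathcal K}p_k\ell_k(\sigma^2+\tau_k\chi^2)+\gamma\eta T\chi^2P^2 .\tag{1}$$

Condition (i) always holds for $\gamma=c_0$, so the periods place no restriction on the learning rate.

To aim at accuracy $\varepsilon$, take $\eta=B^2/(\varepsilon T)$. Per unit weight, client $k$ then contributes

$$\psi_k(\varepsilon)=\frac{B^2}{\varepsilon}\Big(\frac{\chi^2}{R_k}+\frac{\sigma^2}{T}\Big)\min\Big\{1,\frac{LB^2}{\varepsilon R_k}\Big\}$$

to the third term of (1). For a cap $\Gamma$, define the *drift error* $\mathcal D_\Gamma$ as the unique $\varepsilon>0$ with

$$\sum_kp_k\min\{\Gamma,\psi_k(\varepsilon)\}=\varepsilon .\tag{2}$$

Set $\mathcal D_\Gamma=0$ if the left side vanishes. The left side is non-increasing in $\varepsilon$, so it is at most $\varepsilon$ exactly when $\varepsilon\ge\mathcal D_\Gamma$.

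**Theorem 2** *Suppose all $p_k\le1/2$. Let $\Gamma=\min\{\chi B,LB^2\}$, or let $\Gamma=LB^2$ if the periods are equal. There is one instance in dimension $M+1$, satisfying Assumptions 1–3, on which every tuning has expected suboptimality at least $c_1\mathcal D_\Gamma$. Here $c_1>0$ is absolute.*

*If $\sigma=0$, this also holds for any real numbers $R_k\ge1$ and any irregular schedule in which client $k$ uploads at most $R_k$ increments, each from at least two steps.*

Thus, up to constants, decaying learning rates, staleness discounts and output averaging cannot push the error below the drift error.

**Theorem 3** *Suppose all $p_k\le1/2$, and either $\sigma=0$ or $\|p\|^2\lesssim1/M$.*

*(a) For arbitrary periods and $0<\chi\le LB$,*

$$\min\{\mathrm{Err},\chi B\}\asymp\min\Big\{\frac{LB^2}T+\frac{\sigma B}{\sqrt{MT}}+\mathcal D_{\chi B},\ \chi B\Big\}.$$

*(b) For equal periods $\tau$ and any $\chi\ge0$, put $R=T/\tau$ and $s^2=\chi^2+\sigma^2/\tau$. Then*

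$$\mathrm{Err}\asymp\min\Big\{LB^2,\ \frac{LB^2}T+\frac{\sigma B}{\sqrt{MT}}+\min\Big\{\frac{sB}{\sqrt R},\frac{(Ls^2B^4)^{1/3}}{R^{2/3}}\Big\}\Big\}.$$

*Ordinary Local SGD with a constant learning rate attains this order.*

Table 1 compares part (b) with earlier results.

**Table 1:** Error terms that remain for equal periods when $\sigma=0$ and $\tau\to\infty$. Here $\Lambda=(L\chi^2B^4)^{1/3}/R^{2/3}$.

| Result | Discrepancy bounded | Type | Error |
|---|---|---|---|
| Glasgow et al. (2022) | at $\omega^*$ | lower | $\min\{\chi^2/L,\Lambda\}$ |
| Koloskova et al. (2020); Patel et al. (2024) | at $\omega^*$ | tight | $LB^2/R+\Lambda$ |
| Woodworth et al. (2020b) | everywhere | upper | $\Lambda$ |
| Theorem 3(b) | everywhere | tight | $\min\{\chi B/\sqrt R,\Lambda\}$ |

Next, let each upload of client $k$ have a price $\rho_k>0$. Define

$$\mathrm{Cost}(\varepsilon)=\min\Big[\frac{\chi^2B^2}{\varepsilon^2}\Big(\sum_{k\in\mathcal S_1}\sqrt{p_k\rho_k}\Big)^2+\frac{\sqrt L\,\chi B^2}{\varepsilon^{3/2}}\Big(\sum_{k\in\mathcal S_2}p_k^{1/3}\rho_k^{2/3}\Big)^{3/2}\Big].$$

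The minimum is over partitions of the clients into $\mathcal S_0,\mathcal S_1,\mathcal S_2$ with $\sum_{k\in\mathcal S_0}p_k\le\varepsilon/(\chi B)$.

**Theorem 4** *Let all $p_k\le1/2$, $0<\chi\le LB$ and $0<\varepsilon\le\chi B/10$.*

*(a) Take any tuning and any schedule, periodic or not, whose jobs have at least two steps. If the worst-case error is less than $c_1\varepsilon$, the total price of the uploads is at least $\mathrm{Cost}(\varepsilon)$.*

*(b) For all large $T$, constant periods achieve error $O(\varepsilon)$ at price $O(\mathrm{Cost}(\varepsilon))$. Up to rounding and truncation at $T$, one takes $\tau_k\propto(\rho_k/p_k)^{1/3}$ on $\mathcal S_2$, takes $\tau_k\propto(\rho_k/p_k)^{1/2}$ on $\mathcal S_1$, and excludes $\mathcal S_0$.*

The appendices contain the proofs of Theorems 1–4.

## 4. Discussion

### 4.1. Comparison with Minibatching

Without noise, minibatch gradient descent has error of order $LB^2/R$. For long periods, Local SGD improves on this when $\chi\ll LB/\sqrt R$. That is also the condition for $\chi B/\sqrt R\ll\Lambda$. So the $R^{-2/3}$ heterogeneity term is loose throughout the regime in which it certifies a benefit from local steps.

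### 4.2. Effects of the Allocation Rule

Client $k$ lies on the quadratic branch of $\psi_k$ only if $R_k\ge LB^2/\varepsilon$, which is the number of rounds that gradient descent needs. Retained clients that communicate less than this follow the square-root rule.

The difference can be polynomial. Take $M\ge10$, $p_k=1/M$, $\rho_1=M^2$, all other prices equal to 1, and $\chi^2/L\le\varepsilon\le\chi B/M$. Then $\mathrm{Cost}(\varepsilon)\le4M\chi^2B^2/\varepsilon^2$. A cube-root allocation gives each cheap client $R$ uploads and the expensive client $RM^{-2/3}$. By (2), reaching $\mathcal D_{\chi B}\le\varepsilon$ forces $R\ge\chi^2B^2/(2\varepsilon^2)$. Its price is therefore larger by a factor $\Omega(M^{1/3})$.

Theorem 4 also shows that varying the periods during training gains at most constant factors in price and accuracy.

### 4.3. Scope

The lower bounds concern Algorithm 1. They do not cover server momentum, server weights above $p_k$, or control variates. For unequal periods, the upper bound covers the undamped rule $\gamma=1$ only when $\sum_kp_k\ell_k\le c_0$, although the lower bound always covers it. We price communication by its total cost, whereas Ma et al. (2022) use the running time of the slowest client. We do not determine the sharper rates available under strong convexity.

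## 5. Conclusion

For convex Local SGD with client-specific periods, the effect of the periods on the worst-case error is captured by the scalar equation (2). A constant learning rate, constant periods and a constant server damping attain this error. The same equation gives the optimal allocation of communication and, for equal periods, the tight rate of ordinary Local SGD under bounded gradient discrepancy.

## Appendix A. Proof of Theorem 1

Normalize so that $\omega^*=0$ and $F_k(0)=0$. Then $F\ge0$, and smoothness gives

$$\|\nabla F\|^2\le2LF,\qquad F(y)\le2F(x)+L\|y-x\|^2.\tag{3}$$

The functions $G_k=F_k-F$ are $\chi$-Lipschitz, vanish at $0$, and satisfy $\sum_{k=1}^Mp_kG_k=0$. If $x^+=x+d+n$, expanding the square gives

$$\tfrac12\|x^+-v\|^2-\tfrac12\|x-v\|^2\le\langle d,x^+-v\rangle+\langle n,x-v\rangle+\tfrac12\|n\|^2.\tag{4}$$

Below, sums run over retained clients and their jobs that start before $T$. Client $k$ has at most $2T/\tau_k$ such jobs. For the analysis, its last local run is continued to full length. A job inherits its client's parameters, written $p_I$, $\ell_I$, and so on. Put

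$$h_k=\eta\tau_k,\quad\delta_k^2=\eta^2\tau_k(\sigma^2+\tau_k\chi^2),\quad\bar\ell=\sum_kp_k\ell_k,\quad\Phi=\sum_kp_k\ell_k\delta_k^2/h_k .$$

Thus $\Phi$ is the third term of (1), and $h_k\chi\le\delta_k$. For each job define

$$A_I=\eta\sum_{j<\tau_I}\mathbb EF(w_{I,j}),\quad D_I=\max_{j\le\tau_I}\mathbb E\|w_{I,j}-w_{I,0}\|^2,\quad q_I=\max_{s_I\le t\le\min(e_I,T)}\mathbb E\|\omega^t-\omega^{s_I}\|^2,$$

and $m_I=A_I+\ell_I(D_I+q_I+\delta_I^2)$. The corresponding totals are

$$S=\gamma\sum_Ip_Im_I,\quad Q=\gamma\sum_Ip_I\ell_Iq_I,\quad E=\max_{t\le T}\mathbb E\|\omega^t\|^2,\quad N=\gamma\eta T\big(\Phi+\gamma\eta\sigma^2\|p\|^2\big).$$

All are finite, and $\gamma\sum_Ip_I\ell_I\delta_I^2\le2N$.

Finally, write $-\Delta_I=g_I+r_I+n_I$. Here $g_I=\eta\sum_{j<\tau_I}\nabla F(w_{I,j})$, the discrepancy term satisfies $\|r_I\|\le h_I\chi$, and $n_I$ is the accumulated noise.

**Lemma 1** *Fix a job of client $k$ and drop its index. Let $z=w_0$, and let $\hat w_j$ be exact gradient descent on $F$ from $z$ with step $\eta$. Then:*

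*(a) $\mathbb E\|w_j-\hat w_j\|^2\le2\delta^2$ for $j\le\tau$.*

*(b) $D\le8\,\mathbb E\|\Delta\|^2+36\delta^2$ and $D\le4LhA+4\delta^2$.*

*(c) $\frac12\mathbb E\|w_\tau\|^2-\frac12\mathbb E\|z\|^2\le-\frac12A-\eta\sum_{j<\tau}\mathbb EG_k(w_j)+\delta^2$.*

*(d) $\mathbb E\|g\|^2\lesssim\ell m$, and $\mathbb E\langle g,u-z\rangle\le h\,\mathbb EF(u)+Cm$ for every square-integrable random $u$.*

*(e) For each $t\le T$ in the job, some random $u$ satisfies $h\,\mathbb EF(u)+\mathbb E\|u-\omega^t\|^2\lesssim m$.*

*(f) $m\lesssim\ell(E+\delta^2)$.*

**Proof** (a) A gradient step on $F$ is nonexpansive. Hence $e_j^2=\mathbb E\|w_j-\hat w_j\|^2$ obeys $e_{j+1}^2\le(e_j+\eta\chi)^2+\eta^2\sigma^2$. By induction, $e_j\le j\eta\chi+\sqrt j\,\eta\sigma\le\sqrt2\,\delta$.

(b) The values $F(\hat w_j)$ are non-increasing, and for every $u$,

$$\|\hat w_{j+1}-u\|^2\le\|\hat w_j-u\|^2-2\eta\big(F(\hat w_{j+1})-F(u)\big).$$

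Taking $u=\hat w_\tau$ gives $\|\hat w_j-\hat w_\tau\|\le\|z-\hat w_\tau\|$, and so $\|\hat w_j-z\|\le2\|\hat w_\tau-z\|$. With (a), this gives $\sqrt D\le2(\mathbb E\|\Delta\|^2)^{1/2}+3\sqrt2\,\delta$, which is the first bound.

For the second, (3) gives $\mathbb E\|\eta\sum_{i<j}\nabla F(w_i)\|^2\le2LhA$. The remaining part of $w_j-z$ has second moment at most $2\delta^2$.

(c) The second moment of a stochastic gradient at $w$ is at most $4LF(w)+2\chi^2+\sigma^2$. Since $\eta\le1/(4L)$, for $u\in\{0,z\}$ we obtain

$$\tfrac12\mathbb E\|w_\tau-u\|^2\le\tfrac12\mathbb E\|z-u\|^2-\eta\sum_{j<\tau}\mathbb E\langle\nabla F_k(w_j),w_j-u\rangle+\tfrac12A+\delta^2.\tag{5}$$

Take $u=0$ and use the convexity of $F_k$.

(d) Convexity and $F\ge0$ give, pathwise, $\langle g,u-z\rangle\le hF(u)+X$, where $X=\eta\sum_j\langle\nabla F(w_j),w_j-z\rangle$.

If $Lh\le1$, then (3) gives $\mathbb EX\le A+\ell D/2$ and $\mathbb E\|g\|^2\le2\ell A$. If $Lh>1$, then (5) with $u=z$ gives $\mathbb EX\le\frac12A+\delta^2+\delta\sqrt D$. In this case $g=-\Delta-r-n$ also gives $\mathbb E\|g\|^2\lesssim D+\delta^2$.

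(e) We have $\mathbb E\|w_j-\omega^t\|^2\le2(D+q)$. If $Lh\le1$, take $u=\omega^t$, apply (3) with $x=w_j$, and average over $j$. Otherwise take $u=\frac1\tau\sum_{j<\tau}w_j$ and use convexity.

(f) Since $\|\hat w_j\|\le\|z\|$, part (a) gives $\mathbb E\|w_j\|^2\lesssim E+\delta^2$. Hence $D+q\lesssim E+\delta^2$ and $A\lesssim Lh(E+\delta^2)$. Part (c) and $|G_k(w)|\le\chi\|w\|$ also give $A\lesssim E+\delta^2$. ∎

The next lemma controls the server's movement during jobs, with no dependence on ratios of periods.

**Lemma 2** $Q\lesssim\gamma\bar\ell(S+E)+N$.

**Proof** Fix a client $k$. Its first job has $q_I\le4E$. For any later job $I$, let $W_I=(s_I-\tau_k,\min(e_I,T)]$. Choose an integer $t\in[s_I-\tau_k,s_I)$ and put

$$v=\omega^t,\qquad V_t=\max_{t\le t'\le\min(e_I,T)}\mathbb E\|\omega^{t'}-v\|^2 .$$

Then $q_I\le4V_t$.

Given all jobs that end before time $e$, the noises $n_J$ of the jobs ending at $e$ are independent and centered. So (4) yields

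$$\tfrac12\mathbb E\|\omega^{t'}-v\|^2\le\gamma\sum_{t<e_J\le t'}p_J\Big(\mathbb E\langle g_J+r_J,v-\omega^{e_J}\rangle+\tfrac12\gamma p_J\eta^2\tau_J\sigma^2\Big).$$

The terms with $r_J$ total at most $\Sigma_I\sqrt{V_t}\le V_t/4+\Sigma_I^2$, where $\Sigma_I=\chi\sum_{e_J\in W_I}p_Jh_J$.

Consider a client $i$ that appears in the sum. Let $J'$ be its job containing $t$, so that $e_{J'}\in W_I$. Take $u$ from Lemma 1(e) for $J'$. For each job $J$ of client $i$ in the sum, Lemma 1(d) gives

$$\mathbb E\langle g_J,v-\omega^{e_J}\rangle=\mathbb E\big\langle g_J,\,(u-\omega^{s_J})+(v-u)+(\omega^{s_J}-\omega^{e_J})\big\rangle\lesssim m_J+m_{J'} .$$

There are at most $1+2\tau_k/\tau_i$ such jobs.

Now choose $t$ uniformly. A given job of client $i$ equals $J'$ with probability at most $\min\{1,\tau_i/\tau_k\}$. The product of this probability and the preceding count is at most 3. Averaging over $t$ therefore gives

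$$q_I\lesssim\gamma\sum_{e_J\in W_I}p_J\big(m_J+\gamma p_J\eta^2\tau_J\sigma^2\big)+\Sigma_I^2.\tag{6}$$

Clients with $\tau_i\le\tau_k$ contribute at most $3\delta_k$ to $\Sigma_I$. Every other client uploads at most twice in $W_I$ and has $\ell_i\ge\ell_k$. By Cauchy–Schwarz,

$$\ell_k\Sigma_I^2\lesssim\ell_k\delta_k^2+\sum_{e_J\in W_I}p_J\ell_J\delta_J^2 .$$

Each time lies in at most two windows of client $k$. Multiplying (6) by $\gamma p_k\ell_k$ and summing over $I$ and $k$ proves the lemma. ∎

**Proof of Theorem 1 under (i)** Let $\theta\le1/200$ be a constant to be fixed later. Until then, hidden constants do not depend on $\theta$. Let $\mathcal U$ be the set of retained clients with $Lh_k\le\theta$, and let $\mathcal V$ be the other retained clients. Define a virtual iterate that includes unfinished work only from $\mathcal U$:

$$x^t=\omega^t+\gamma\sum_{k\in\mathcal U}p_k\big(w_k^t-w_{I_k(t),0}\big),\qquad E'=\max_{t\le T}\mathbb E\|x^t\|^2 .$$

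Here $I_k(t)$ is the job of client $k$ that contains $t$.

*Step 1: distances.* Put $b_t=\sum_{k\in\mathcal U}p_kD_{I_k(t)}$. For $t<T$ and $I=I_k(t)$,

$$\mathbb E\|x^{t+1}-\omega^{t+1}\|^2\le\gamma^2b_t,\qquad\mathbb E\|w_k^t-x^{t+1}\|^2\le3(D_I+q_I+b_t).\tag{7}$$

Lemma 1(b) gives $b_t\le4\theta\sum_{k\in\mathcal U}p_kA_{I_k(t)}+4\Phi/L$.

Let $\hat b_I$ be the maximum of $b_t$ over $t\in I$ with $t<T$. A job from $\mathcal U$ meets at most two jobs of any client in $\mathcal V$. Also $1/(L\tau_k)\le\eta/\theta$ on $\mathcal V$, and $1/L\le\eta T$. Consequently,

$$\gamma\sum_{I\text{ from }\mathcal V}p_I\hat b_I\lesssim\theta S+N/\theta,\qquad E\lesssim E'+\theta S+N.\tag{8}$$

*Step 2: one step of the virtual iterate.* Apply (4), taking as $n$ the fresh noise of the clients in $\mathcal U$:

$$\tfrac12\mathbb E\|x^{t+1}\|^2-\tfrac12\mathbb E\|x^t\|^2\le-\gamma\eta\sum_{k\in\mathcal U}p_k\mathbb E\langle\nabla F_k(w_k^t),x^{t+1}\rangle+\gamma\!\!\sum_{\substack{I\text{ from }\mathcal V\\e_I=t+1}}\!\!p_I\mathbb E\langle\Delta_I,x^{t+1}\rangle+\tfrac12\gamma^2\eta^2\sigma^2\|p\|^2.\tag{9}$$

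*Step 3: clients in $\mathcal U$.* Convexity, smoothness and (3) give

$$-\langle\nabla F_k(w),x\rangle\le-F_k(x)+\tfrac L2\|w-x\|^2\le-\tfrac12F(w)-G_k(x)+L\|w-x\|^2 .$$

By (7) and Lemma 1(b), the last term contributes at most $C(Q+\theta S+N)$ when (9) is summed over time.

*Step 4: clients in $\mathcal V$.* For a finished job with starting point $z$,

$$\langle\Delta_I,x^{e_I}\rangle\le\tfrac12\|w_{I,\tau_k}\|^2-\tfrac12\|z\|^2-\tfrac14\|\Delta_I\|^2+\|x^{e_I}-z\|^2 .$$

Apply Lemma 1(c), the first bound of Lemma 1(b), and (7). Replace $G_k(w_k^t)$ by $G_k(x^{t+1})$, at a cost of at most

$$h_k\chi\sqrt{3(D_I+q_I+\hat b_I)}\le3\theta(D_I+q_I+\hat b_I)+\delta_k^2/\theta .$$

Since $3\theta\le1/64$, the result is

$$\mathbb E\langle\Delta_I,x^{e_I}\rangle\le-\tfrac12A_I-\tfrac1{64}D_I-\eta\sum_{t\in I}\mathbb EG_k(x^{t+1})+C\big(q_I+\hat b_I+\delta_k^2/\theta\big).$$

On $\mathcal V$ we have $\ell_k\ge\theta$. By (8), the last bracket contributes at most $C(\theta S+Q/\theta+N/\theta^2)$ in total.

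*Step 5: cancellation.* Sum (9) over $t<t'$, where $t'\le T$. The terms $-\gamma\eta p_k\mathbb EG_k(x^{t+1})$ would sum to zero if all pairs $(k,t)$ were present. The missing pairs come from excluded clients and from at most one unfinished job of each client in $\mathcal V$. So the terms that are present total at most

$$\gamma\eta T\chi P\sqrt{E'}+\gamma\sum_{k\in\mathcal V}p_k\delta_k\sqrt{E'}\le\gamma\eta T\chi P\sqrt{E'}+(\gamma\bar\ell E'+N)/\theta .$$

Let $S'$ be the sum of $\gamma p_IA_I$ over all jobs finished by time $T$, plus the sum of $\gamma p_ID_I$ over those from $\mathcal V$. Taking the maximum over $t'$, and also taking $t'=T$, we obtain

$$E'+S'\lesssim B^2+\theta S+(Q+\gamma\bar\ell E')/\theta+N/\theta^2+\gamma\eta T\chi P\sqrt{E'} .$$

*Step 6: closing the estimate.* Use Lemma 1(b) for finished jobs from $\mathcal U$ and Lemma 1(f) for unfinished jobs. This gives $S\lesssim S'+Q+N+\gamma\bar\ell E$. With (8) and Lemma 2, the quantity $Z=E+E'+S$ therefore satisfies

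$$Z\le C\Big(B^2+\big(\theta+\gamma\bar\ell/\theta\big)Z+N/\theta^2+\gamma\eta T\chi P\sqrt Z\Big).$$

Fix $\theta$ with $C\theta\le1/4$, and then $c_0$ with $Cc_0/\theta\le1/4$. It follows that $Z\lesssim B^2+N+(\gamma\eta T\chi P)^2$. By convexity, $\mathbb EF(\bar w)\le2S/(\gamma\eta T)$, which proves (1).

**Proof under (ii)** If the common value $\ell$ is at most $c_0$, case (i) applies. Otherwise, note that all clients in a round share the same sequence $\hat w_j$, and $\sum_kp_kG_k(\hat w_j)=0$. For the round $[s,e)$, with jobs $I_k$, Lemma 1(a,c) and Jensen's inequality give

$$\mathbb E\|\omega^{e}\|^2+\sum_kp_kA_{I_k}\le\mathbb E\|\omega^{s}\|^2+5\delta^2 .$$

Summing over rounds gives $\mathbb EF(\bar w)\le B^2/(\eta T)+10\delta^2/h$. Finally, $\delta^2/h\le\Phi/c_0$. ∎

## Appendix B. Proof of Theorem 2

**Parameters** Write $\mathcal D=\mathcal D_\Gamma$, which we may assume is positive. Put $s_k^2=\chi^2+\sigma^2R_k/T$. The increasing function $H\mapsto s_k^2H\min\{1,LH\}$ equals $\psi_k(\mathcal D)$ at $H=B^2/(\mathcal DR_k)$. So there is $0<H_k\le B^2/(\mathcal DR_k)$ with

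$$s_k^2H_k\min\{1,LH_k\}=\varphi_k:=\min\{\Gamma,\psi_k(\mathcal D)\}.$$

By (2), $\sum_kp_k\varphi_k=\mathcal D$.

We claim that $s_kH_k\le B$. For $\Gamma=\min\{\chi B,LB^2\}$, this follows from $\varphi_k=s_kH_k\min\{s_k,Ls_kH_k\}\le\Gamma$ and $s_k\ge\chi$. For equal periods, it follows from

$$(s_kH_k)^2\min\{1/H_k,L\}=\mathcal D\le B^2\min\{1/H_k,L\}.$$

Let $c_2=1/(132\cdot528)$ and set

$$\kappa_k=\frac{s_kH_k}{132B}\le1,\qquad f_k=\frac{c_2\varphi_k}B,\qquad\alpha=\sum_kp_kf_k=\frac{c_2\mathcal D}B .$$

These choices give

$$f_k/L\le c_2B,\qquad f_kH_k\le c_2B,\qquad\sum_kp_kR_kf_kH_k\le c_2B.\tag{10}$$

**The instance** Write points as $(u,v)\in\mathbb R^M\times\mathbb R$, and call $v$ the *height*. Let $\mathcal C$ be the cone $\{|u_k|\le\kappa_kv\text{ for all }k\}$, and let $\Psi=\frac L2\mathrm{dist}^2(\cdot,\mathcal C)$. Define

$$F_k(u,v)=\Psi(u,v)+f_kv+\frac\chi4\Big(u_k-\sum_ip_iu_i\Big).$$

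The gradient noise of client $k$ is $\mathcal N(0,\sigma^2)$ in coordinate $u_k$.

Each $F_k$ is convex and $L$-smooth, and $F=\Psi+\alpha v$. For either choice of $\Gamma$ we have $|f_k-\alpha|\le c_2\chi$. The gradient of the last term has norm at most $\sqrt2\chi/4$, so Assumption 3 holds.

The point $(0,-\alpha/L)$ minimizes $F$. It lies within distance $B$ of the initial point $\omega^0=(0,B/2)$. Since $F^*\le0$, we have $F(u,v)-F^*\ge\alpha v$. It therefore suffices to show that every server and local model has expected height at least $B/4$. The theorem then follows with $c_1=c_2/4$.

**The wall pushes upward** Fix $k$ and write $\kappa,f,H,s$ for its parameters. Let $(u',v')$ be the projection of $(u,v)$ onto $\mathcal C$, and put $\nu=-\partial_v\Psi=L(v'-v)$.

The projection residual has nonpositive inner product with the points of $\mathcal C$ that have $u_k=\pm\kappa$, height 1, and all other coordinates zero. Hence $\nu\ge\kappa|\partial_{u_k}\Psi|$. Moreover,

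$$|\partial_{u_k}\Psi|\ge L(|u_k|-\kappa v')=L(|u_k|-\kappa v)-\kappa\nu .$$

Since $\kappa\le1$, we conclude that

$$\nu\ge\kappa|\partial_{u_k}\Psi|,\qquad\nu\ge\tfrac12\kappa L(|u_k|-\kappa v).\tag{11}$$

**One job** Consider the first $n\ge1$ steps of a job, with learning rates $\eta_0\ge\dots\ge\eta_{n-1}$ and sum $h$. Let $y_j$, $v_j$ and $\nu_j$ be the values of $u_k$, $v$ and $\nu$ at step $j$. Put $Y=\sum_{j<n}\eta_j\nu_j\ge0$. Then $v_n=v_0+Y-fh$, and $v_j\le v_0+Y$ for all $j\le n$.

Let $Z_j=\sum_{i<j}\eta_i\big(\frac\chi4(1-p_k)+\xi_i\big)$, where the $\xi_i$ are the noises. The first part of (11) gives $|y_j|\ge|y_0-Z_j|-Y/\kappa$. Insert this in the second part, multiply by $\eta_j$, and sum:

$$(1+Lh)Y\ge\tfrac12\kappa L\Big(\sum_{j<n}\eta_j|y_0-Z_j|-h\kappa v_0\Big).\tag{12}$$

The triangle inequality removes the starting point $y_0$:

$$\sum_{j<n}\eta_j|y_0-Z_j|\ge\frac1h\sum_{i<j<n}\eta_i\eta_j|Z_j-Z_i| .$$

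Let $h_{ij}=\sum_{i\le l<j}\eta_l$. The Gaussian $Z_j-Z_i$ has mean at least $\chi h_{ij}/8$ and standard deviation at least $\sigma h_{ij}/\sqrt{\tau_k}$. Thus $\mathbb E|Z_j-Z_i|\ge sh_{ij}/12$. Expanding $h^3$ and using the monotonicity of the rates gives

$$\sum_{i<j<n}\eta_i\eta_jh_{ij}=\sum_{i\le l<j<n}\eta_i\eta_l\eta_j\ge\tfrac16\big(h^3-\eta_0^2h\big).$$

Call the run *good* if $\eta_0\le2h/3$, and *bad* otherwise. For a good run, the last expression is at least $h^3/11$, so (12) gives

$$\mathbb EY\ge\frac{\kappa s}{264}\cdot\frac{Lh}{1+Lh}\Big(h-H\,\frac{\mathbb Ev_0}B\Big).$$

Put $H'=H\max\{1,\mathbb Ev_0/B\}$. If $h\ge H'$, the factor before the bracket is at least $\kappa s\min\{1,LH\}/528=f$. Then $\mathbb EY\ge f(h-H')$. If $h<H'$, the same inequality holds because $Y\ge0$. Every good run therefore satisfies

$$\mathbb Ev_n\ge\mathbb Ev_0-fH\max\{1,\mathbb Ev_0/B\}.\tag{13}$$

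A bad run loses height at most $fh\le\frac32f\eta_0\le3c_2B$. A complete bad job has at least two steps, so $\eta_1<\eta_0/2$. The initial rates of a client's complete bad jobs therefore sum to at most $4/L$. Together these jobs lose height at most $6c_2B$.

**All models stay high** Let $\mu_t$ be the expected height of $\omega^t$. Fix $t$, and let $\bar\mu=\max_{t'\le t}\mu_{t'}\ge B/2$. Sum the uploads after a time at which this maximum is attained. Using $0\le a_I\le p_k$, (13) and (10),

$$\mu_t\ge\bar\mu-\frac{2\bar\mu}B\sum_kp_kR_kf_kH_k-6c_2B\ge(1-2c_2)\bar\mu-6c_2B\ge0.49B .$$

A local model started from expected height $\mu\ge0.49B$ has expected height at least $\mu-c_2\max\{B,\mu\}-3c_2B\ge B/4$. This proves the first statement.

The periods were used only to count uploads, to ensure that complete jobs have two steps, and to bound the standard deviation of $Z_j-Z_i$. The last use disappears when $\sigma=0$, which proves the second statement. ∎

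## Appendix C. Proofs of Theorems 3 and 4

**Proof of Theorem 3** Take $\Gamma=\chi B$ in part (a) and $\Gamma=LB^2$ in part (b). In part (b), solving (2) gives

$$\mathcal D_\Gamma=\min\big\{LB^2,\ sB/\sqrt R,\ (Ls^2B^4)^{1/3}R^{-2/3}\big\}.$$

*Lower bounds.* Theorem 2 supplies the term $\mathcal D_\Gamma$.

For the term $LB^2/T$, give every client the noiseless loss $\frac L2\min\{v,0\}^2+\alpha v$ with $\alpha=LB/(16T)$, and start at $v=B/2$. Each local step lowers $v$ by at most $2\alpha/L$. So every model has $v\ge B/2-4T\alpha/L=B/4$, and the error is at least $LB^2/(64T)$.

For the statistical term we use a classical result (Nemirovski and Yudin (1983)). Any method that makes $n$ stochastic gradient queries of variance $\sigma^2$ to an $L$-smooth convex function, with a minimizer within distance $B$, has worst-case expected error $\gtrsim\min\{LB^2,\sigma B/\sqrt n\}$. Apply this to identical clients with $n=MT$.

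*Upper bounds.* Put

$$\varepsilon=\frac{4LB^2}T+\frac{\sigma B\|p\|}{\sqrt T}+\mathcal D_\Gamma,\qquad\eta=\frac{B^2}{\varepsilon T}.$$

If $\varepsilon>\Gamma/2$, the upper bound in (a) is trivial, and in (b) we output $\omega^0$. Otherwise $\eta$ is in the range of Theorem 1, $\eta\sigma^2\|p\|^2\le\varepsilon$, and the left side of (2) is at most $\varepsilon$.

In (b), this gives $\psi_k(\varepsilon)\le\varepsilon$, and Theorem 1(ii) gives error $O(\varepsilon)$.

In (a), exclude the clients with $\psi_k(\varepsilon)>\chi B$. Then $P\le\varepsilon/(\chi B)\le1/2$, so $\eta T\chi^2P^2\le\varepsilon$. The retained clients contribute at most $\varepsilon$ to the third term of (1). Theorem 1(i) with $\gamma=c_0$ gives error $O(\varepsilon)$. ∎

**Proof of Theorem 4** Put $a=\chi^2B^2/\varepsilon$ and $b=L\chi^2B^4/\varepsilon^2$. Both exceed $\chi B$.

(a) Let $R_k$ be the number of uploads of client $k$, or 1 if there are none. Noiseless instances satisfy Assumption 2 for every $\sigma$. So the second statement of Theorem 2, together with (2), gives

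$$\sum_kp_k\min\{\chi B,\ a/R_k,\ b/R_k^2\}\le\varepsilon .$$

Assign each client to $\mathcal S_0$, $\mathcal S_1$ or $\mathcal S_2$ according to which entry attains its minimum. Clients with $R_k=1$ fall in $\mathcal S_0$, and the partition is admissible. The Cauchy–Schwarz and Hölder inequalities give

$$\Big(\sum_{\mathcal S_1}\sqrt{p_k\rho_k}\Big)^2\le\frac\varepsilon a\sum_{\mathcal S_1}\rho_kR_k,\qquad\Big(\sum_{\mathcal S_2}p_k^{1/3}\rho_k^{2/3}\Big)^{3/2}\le\sqrt{\frac\varepsilon b}\,\sum_{\mathcal S_2}\rho_kR_k .$$

Hence the total price is at least $\mathrm{Cost}(\varepsilon)$.

(b) Take an optimal partition. Choose $R_k^*\propto(p_k/\rho_k)^{1/2}$ on $\mathcal S_1$ and $R_k^*\propto(p_k/\rho_k)^{1/3}$ on $\mathcal S_2$, scaled so that

$$a\sum_{\mathcal S_1}\frac{p_k}{R_k^*}=\varepsilon,\qquad b\sum_{\mathcal S_2}\frac{p_k}{(R_k^*)^2}=\varepsilon$$

whenever the corresponding set is nonempty. Both inequalities in (a) become equalities, so $\sum_{\mathcal S_1\cup\mathcal S_2}\rho_kR_k^*=\mathrm{Cost}(\varepsilon)$.

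Set $\tau_k=\lfloor T/R_k^*\rfloor$ when $R_k^*>1$, and $\tau_k=T$ for all other clients. The left side of (2) at $\varepsilon$ is then at most $3\varepsilon+\sigma^2B^2/(\varepsilon T)$. For large $T$ it follows that $\mathcal D_{\chi B}\le4\varepsilon$, and that the target accuracy in the preceding proof is at most $5\varepsilon\le\chi B/2$.

The upper bound in that proof, which holds for any weights, gives error $O(\varepsilon)$. It excludes every client with $\tau_k=T$. Each remaining client uploads $O(R_k^*)$ times, including its final running sum, so the price is $O(\mathrm{Cost}(\varepsilon))$. ∎
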